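\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption*}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ev}{\varepsilon_{\mathrm{v}}}
\newcommand{\ec}{\varepsilon_{\mathrm{c}}}

\begin{document}
\title{How Early Can Popularity Be Forecast?\\ Minimax Limits With and Without Social Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the final popularity of a socially shared video can be forecast while it grows, with and without social context. The video spreads through an audience of $M$ users, and the profile along which attention to a share fades is unknown. Suppose that attention fades exponentially, at $\beta$ times the growth rate, and that $V\le M^{1-c}$ views have accumulated. The minimax error of forecasts based on the view counts then has order $(\log V)^{-\beta/(2\beta+1)}$. If the forecaster also knows the age of the share to which each viewer responded, it has order $V^{-\min\{\beta/(1+\beta),1/2\}}$, with an extra factor $\sqrt{\log V}$ at $\beta=1$. Context thus shortens the wait for an accurate forecast exponentially, and the context of $O(\log V)$ viewers is enough to beat every view-based method. View counts remain weak even when the audience saturates. The error is then $\exp(-\Theta(\sqrt{\log M}))$, and we find the exact constant in the exponent. We also prove matching bounds for attention that fades as a power law. The lower bounds hold against an oracle that knows the distribution of videos, so no amount of training removes them.
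\end{abstract}

\section{Introduction}
A popularity forecast is useful to an advertiser or a content host only if it arrives while there is still time to act. Early forecasts, however, rest on little evidence. Xu, van der Schaar, Liu and Li~\cite{Xu} made this tradeoff between accuracy and timeliness the objective of a learning problem. They argued that view counts are inadequate for videos promoted by social media, and that forecasts should use the context in which a video propagates. Their experiments support this thesis, and the advantage they measured grew when popularity was graded more finely.

Their regret analysis compares a learner with an oracle that observes the same context. It leaves open how well that oracle can do. Is the weakness of view-based prediction a defect of existing algorithms, or is the information missing from the counts? Which context supplies it, and how much time does it save? The answers are not evident. The growth rate of a cascade does not determine its final size~\cite{WL}, but the counts hold more than a growth rate. They fluctuate, and they bend as the audience is used up. Both effects depend on how the video is being shared.

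We answer these questions in a standard cascade model whose attention profile is nonparametric. The contributions are as follows.
\begin{itemize}
\item We find the minimax error of view-based forecasting at all large ages up to saturation. The bounds match up to constants until $M^{1-o(1)}$ users have watched, and up to a power of $\log M$ at saturation. The error is the smaller of two explicit terms, one for the fluctuations and one for the bending.
\item We find the minimax error, up to constants, when the whole propagation tree is visible. One number per viewer, the \emph{referral lag}, suffices to attain it.
\item We obtain the optimal tradeoff between accuracy and timeliness. In a large audience, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2-1/\beta})$ periods from view counts and $\Theta(\log(1/\varepsilon))$ periods with context. The gap is also exponential for power-law attention.
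\end{itemize}
Section II reviews earlier work and Section III gives the model. Section IV states the limits of both kinds of forecast. Section V presents the algorithms that attain them, and Section VI concludes. The proofs are in the Appendix.

\section{Related Works}
\subsection{Popularity Prediction for Online Content}
View-based methods extrapolate from early counts~\cite{SH}, while later methods add features of the cascade and of its participants~\cite{Xu,Cheng,Zhao}. Cheng et al.~\cite{Cheng} and Martin et al.~\cite{Martin} study how predictable cascades are, mainly through data and simulation. Self-exciting processes with a fading memory are a common model of sharing~\cite{CS,Zhao}. Our model is a discrete-time counterpart of their finite-audience version~\cite{Rizoiu}.

\subsection{Inference for Epidemics and Branching Processes}
The closest limit on early forecasting is due to Baek et al.~\cite{Baek}. For the parametric Bass and SIR models, they use a Cram\'er--Rao bound to show that an unknown population size $M$ cannot be estimated before about $M^{2/3}$ events. We take $M$ as known and the profile as unknown. The scale $M^{2/3}$ then appears as the first of a sequence $M^{2/3},M^{4/5},M^{6/7},\dots$, and counts fail to give polynomial accuracy even after all of these have passed.

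In epidemiology our problem is the joint estimation of the reproduction number and the generation-time distribution. Procedures based on counts exist~\cite{WP,KHJ}, and their difficulties have been documented~\cite{Griffin}. Lockhart~\cite{Lockhart} showed that the generation sizes of a Galton--Watson process leave much of its offspring law undetermined. Herrera-Mar\'in~\cite{HM} recently obtained minimax rates for the branching ratio of a stationary Hawkes process with long memory. For power-law profiles those rates are polynomial in the observation time, whereas ours are logarithmic during early growth. We know of no earlier minimax rates for a growing cascade with an unknown profile. Table~\ref{tab} summarizes the comparison.

Several of our tools are borrowed. The threshold construction is Sellke's~\cite{Sellke}, and the final-size law is classical~\cite{BM}. The description of the epidemic curve as a Laplace transform appears in Barbour and Reinert~\cite{BR}. Janson~\cite{Janson} analyzed the fluctuations of lattice branching processes through the generating function that we factor below. The bias of lags observed backwards during growth is well known~\cite{BST}. Our algorithms adapt long autoregressions~\cite{Berk}, bias-aware linear estimation~\cite{Donoho} and truncated means~\cite{BCL}.

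\begin{table}[t]
\centering
\caption{Comparison with existing works.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
 & Setting & Guarantee & Gain from context\\ \hline
\cite{Xu} & general contexts & regret upper bound & measured\\
\cite{Baek} & growing, parametric & Cram\'er--Rao bound & not studied\\
\cite{HM} & stationary, nonparametric & minimax rate & not studied\\
This paper & growing and saturating, nonparametric & minimax rates & proved exponential\\ \hline
\end{tabular}
\end{table}

\section{System Model}
\subsection{Propagation and Final Popularity}
An initiator watches a video at age $0$, and the audience consists of $M$ other users. Anyone who watches at age $i$ produces, for each $j\ge1$, an independent Poisson$(h_j)$ number of exposures at age $i+j$. Each exposure reaches an independent, uniformly chosen member of the audience. A user watches at the first age at which she is exposed. One of her exposures at that age, chosen uniformly, is her \emph{referral}, and its value of $j$ is her \emph{referral lag}. We call $h$ the \emph{attention profile}.

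Let $X_k$ be the number of new viewers at age $k$, with $X_0=1$ and $X_k=0$ for $k<0$. Let $V_k=\sum_{i\le k}X_i$. Given the past,
\begin{equation}\label{model}
X_k\sim\mathrm{Bin}\big(M+1-V_{k-1},\,1-e^{-\lambda_k/M}\big),\qquad \lambda_k=\sum_{j\ge1}h_jX_{k-j}.
\end{equation}
The quantity to be forecast is $Z/M$, where $Z=\lim_kV_k$. Put $R=\sum_jh_j$, and let $\zeta(R)$ be the positive root of $\zeta=1-e^{-R\zeta}$. A video that takes off has $Z/M\approx\zeta(R)$.

\subsection{Attention Profiles}
Fix a growth factor $\rho>1$ and write $q=1/\rho$. Fix also one of two envelopes:
\[
b_j=\theta^j\ \text{ with }\theta=\rho^{-\beta},\ \beta>0\quad\text{(exponential)},\qquad
b_j=j^{-1-\gamma}\ \text{ with }\gamma>0\quad\text{(power law)}.
\]
Write $\tau_J=\sum_{j>J}b_j$ and $B_0=1/\sum_jb_jq^j$, and fix $B>B_0$.

\begin{assumption*}
The profile belongs to the class $\mathcal H$ of nonincreasing sequences with $0\le h_j\le Bb_j$ and $\sum_jh_jq^j=1$.
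\end{assumption*}

The last condition says that early views grow like $\rho^k$. The class contains $h^\circ=B_0b$. Three quantities describe the progress of the cascade:
\[
T=\log_\rho M,\qquad N=\lfloor T-\log_\rho T\rfloor,\qquad s=T-n .
\]
Here $T$ is the saturation age, and $s$ is the time that remains at the current age $n$. At age $N$, a video that takes off has of order $M/\log M$ views.

\subsection{Prediction Policies and Prediction Error}
A \emph{view-based} forecast at age $n$ is a possibly randomized function of $X_1,\dots,X_n$. A \emph{context-aware} forecast may also use the tree of all referrals up to age $n$. Both know $M$ and $\mathcal H$, including $\rho$.

Fix $0<\eta\le\zeta(\rho)/4$. A forecast $F$ has error at most $\varepsilon$ if
\[
\sup_{h\in\mathcal H}\mathbb P_h\big(|F-Z/M|>\varepsilon\big)\le\eta .
\]
Let $\ev(n)$ and $\ec(n)$ be the infimum of the errors of view-based and of context-aware forecasts, respectively. Both are nonincreasing in $n$. The letters $c,C$ denote positive constants that may change from line to line. They depend on $\rho$, $B$, the envelope and the confidence level, but never on $h$, $n$ or $M$.

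\emph{Remark:} A policy in~\cite{Xu} may wait, and so chooses its own forecasting age. If with probability $1-\eta$ it has issued an $\varepsilon$-accurate forecast by age $n$, then it defines an age-$n$ forecast with error at most $\varepsilon$. Our lower bounds therefore cover such policies.

\section{Why Is Context Important?}
For $n\le T$, let $\ell=\ell(n)$ be the positive root of
\begin{equation}\label{ell}
\ell\,(\ell+s)=n/2 .
\end{equation}

\begin{theorem}[View-based forecasts]\label{tv}
Let the envelope be exponential.
\begin{itemize}
\item For $C\le n\le N$,
\[
c\min\big\{n^{-\frac{\beta}{2\beta+1}},\ \theta^{\ell}\big\}\ \le\ \ev(n)\ \le\ C\min\big\{n^{-\frac{\beta}{2\beta+1}},\ n^{C\ell^2/n}\,\theta^{\ell}\big\}.
\]
\item For $n\ge N\ge C$,
\[
T^{-C}\theta^{\sqrt{T/2}+n-T}-CM^{-1/2}\ \le\ \ev(n)\ \le\ T^{C}\theta^{\sqrt{T/2}} .
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Context-aware forecasts]\label{tc}
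Let the envelope be exponential. Define $r(m)$ to be $m^{-\beta/(1+\beta)}$ if $\beta<1$, $\sqrt{(\log m)/m}$ if $\beta=1$, and $m^{-1/2}$ if $\beta>1$. For $C\le n\le N$,
\[
c\,r(\rho^n)\le\ec(n)\le C\,r(\rho^n).
\]
For $2\le m\le\rho^n$, error $Cr(m)$ is attainable from the counts and the referral lags of at most $m$ viewers.
\end{theorem}

\begin{theorem}[Power-law attention]\label{tp}
For the power-law envelope and $C\le n\le N$,
\[
\ev(n)\asymp(\log n+\ell)^{-\gamma},\qquad \ec(n)\asymp n^{-\gamma}.
\]
\end{theorem}
\begin{proof}[Proof of Theorems \ref{tv}--\ref{tp}]
See Appendix.
\end{proof}

Since $\ell\le n/(2s)$, the bounds of Theorem~\ref{tv} match up to constants for $n\le T-\sqrt{T\log T}$. For $n=T+O(\log T)$ they give
\[
\ev(n)=\exp\Big(-\beta\sqrt{\tfrac12\ln\rho\,\ln M}+O(\log\log M)\Big).
\]
The view-based error stays at $M^{-o(1)}$ for a further $o(\log M)$ periods. With context, the error is polynomially small in $M$ once $M^{c}$ users have watched.

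Informally, each source of information resolves the profile up to a certain lag, and the error is the attention that may lie beyond it. The fluctuations carry a bounded amount of information per period, however many users watch, and they resolve lags of order $\log n$. The bending resolves lags up to $\ell$, which reaches an integer $L$ at about $M^{2L/(2L+1)}$ views. Referrals resolve lags of order $n$.

The theorems also give the price of accuracy in time. Fix a small $\varepsilon$ and let $M$ be large enough that the ages concerned are below $T/2$, where $\ell\le1/2$. The first age at which error $\varepsilon$ is attainable is then as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & View-based & Context-aware\\ \hline
Exponential & $\Theta(\varepsilon^{-2-1/\beta})$ & $\Theta(\log(1/\varepsilon))$\\
Power law & $\exp\Theta(\varepsilon^{-1/\gamma})$ & $\Theta(\varepsilon^{-1/\gamma})$\\ \hline
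\end{tabular}
\end{center}
Very little context is needed to gain an advantage. We have $r(n)=o(n^{-\beta/(2\beta+1)})$, so for large $n\le(1-c)T$, the lags of only $n$ among the roughly $\rho^n$ viewers beat every view-based forecast.

Finally, each lower bound is proved for an explicit distribution of profiles, depending on $n$ and $M$, which the forecaster may know. If videos are drawn independently from it, training on other videos cannot help.

\section{Forecasting with an Unknown Attention Profile}
Each algorithm below computes an estimate $\hat R$, which is set to $\rho$ when undefined. It forecasts $0$ if $V_n\le n$. Otherwise it clips $\hat R$ to $[\rho,B\tau_0]$ and forecasts $\zeta(\hat R)$. We write $Y_k=-M\ln(1-V_k/M)$, which estimates $\sum_jh_jV_{k-j}$.

\subsection{Forecasting from the Fluctuations}
Remove the growth by forming $d_k=q^{k/2}(X_k-\rho X_{k-1})$. Let $n'=\lfloor n/6\rfloor$, and let $\hat\psi\in\mathbb R^J$ minimize
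\[
\sum_{n'<k\le2n'}\Big(d_k+\sum_{j=1}^J\hat\psi_jd_{k-j}\Big)^2 .
\]
The estimate is $\hat R_1=1+(\rho-1)\big(1+\sum_{j=1}^J\rho^{j/2}\hat\psi_j\big)$.

\subsection{Forecasting from the Bending}
Let $\hat\alpha\in\mathbb R^n$ minimize
\[
\Psi(\alpha)=\sum_{j\ge1}b_j\Big|1-\sum_{k=1}^n\alpha_kV_{k-j}\Big|+\sqrt{V_n}\,\sum_{k=1}^n|\alpha_k| .
\]
The terms with $j>n$ are constant, so this is a linear program with $O(n)$ variables and constraints. The estimate is $\hat R_2=\sum_k\hat\alpha_kY_k$.

\subsection{Forecasting from Referral Lags}
Pick $m'=\min\{m,X_n\}$ of the viewers of age $n$ at random, and let $j_1,\dots,j_{m'}$ be their lags. Growth makes long lags rare, so they are given more weight:
\[
\hat R_3=\frac{Y_n-Y_{n-1}}{m'}\sum_{i:\,j_i\le J}\frac{1}{X_{n-j_i}} .
\]

\subsection{Performance Bounds}
A video \emph{takes off} if $Z>\zeta(\rho)M/2$. A statement holds \emph{with high probability} (w.h.p.) if, for every $\eta'>0$, its constants can be chosen so that it has probability at least $1-\eta'$ for all $h\in\mathcal H$ and all $C\le n\le N$.

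\begin{theorem}\label{ta}
Let $A_J=\sum_{j=1}^Jb_j\rho^j$. Each of the following holds w.h.p. if the video takes off.
\begin{itemize}
\item[(a)] For $1\le J\le1+\log_\rho n$: \ $|\hat R_1-R|\le C\big(\tau_J+\rho^{J/2}n^{-1/2}\big)$.
\item[(b)] For $1\le L\le\sqrt n$: \ $|\hat R_2-R|\le C\tau_L+\sqrt n\,(CL)^L\rho^{L(L+s)-n/2}$.
\item[(c)] For $2\le m\le\rho^n$ and $1\le J\le n-\sqrt n$: \ $|\hat R_3-R|\le C\big(\tau_J+\sqrt{A_J/m}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\section{Conclusions and Future Work}
In this model, the advantage of context-aware forecasting is a matter of information. View counts reveal the final popularity very slowly, and referral lags shorten the wait exponentially. Since \eqref{model} is also a stochastic Kermack--McKendrick epidemic, the same theorems quantify what contact tracing adds to case counts.

Some questions remain. Our view-based bounds differ by a power of $\log M$ at saturation, and we have not matched the lower bound after age $T+O(\log T)$. We assumed discrete periods and uniform mixing, and we have not evaluated the algorithms on data. It would also be useful to know the limits for other kinds of context, such as the branching factor and share rate of~\cite{Xu}.

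\appendix
We first describe a typical cascade, then construct the filters that drive both bounds, and finally prove the theorems. Sequences are indexed by $\mathbb Z$, and $*$ denotes convolution. Put
\[
\Lambda=h*V,\qquad f(x)=M(1-e^{-x/M}),\qquad e_k=V_k-f(\Lambda_k),\qquad \|x\|_n^2=\sum_{k\le n}q^kx_k^2 .
\]
If $a$ is supported on $j\ge0$, Young's inequality gives
\begin{equation}\label{young}
\|a*x\|_n\le\Big(\sum_j|a_j|q^{j/2}\Big)\|x\|_n .
\end{equation}
We often use that $\rho^k/M\le1/T$ for $k\le N$. Every $h\in\mathcal H$ has $\rho\le R\le B\tau_0$ and $h_1\ge\rho-1$. On this range of $R$ we have $c\le\zeta'(R)\le C$.

\subsection{The Typical Cascade}
\begin{lemma}\label{lg}
Let $g_j=\sum_{i\ge1}h_{j+i}q^i$ for $j\ge0$. Then $g_0=1$, $0\le g_j\le\min\{1,Cb_j\}$ for $j\ge1$, and
\begin{equation}\label{factor}
1-\sum_jh_jz^j=(1-\rho z)\sum_jg_jz^j .
\end{equation}
In particular $R=1+(\rho-1)\sum_jg_j$. The convolution inverse $\tilde g$ of $g$ satisfies $|\tilde g_j|\le1$.
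\end{lemma}
\begin{proof}
The identity follows from $g_j-\rho g_{j-1}=-h_j$. Since $h$ is nonincreasing, so is $g$, and the bounds on $g_j$ follow. The numbers $g_{j-1}-g_j$, $j\ge1$, form a probability distribution. If $P$ is its generating function, then $\sum_j\tilde g_jz^j=(1-z)/(1-P(z))$. The coefficients of $1/(1-P)$ are renewal probabilities and lie in $[0,1]$.
\end{proof}

\begin{lemma}\label{ld}
W.h.p. all of the following hold.
\begin{itemize}
\item[(a)] $V_k\le C\rho^k$ for all $k$, $\|e\|_n\le C\sqrt n$, and $\max_{k\le n}|e_k|\le C\rho^{n/2}$.
\item[(b)] If the video does not take off, then $Z\le C$.
\item[(c)] If it takes off, then $|Z/M-\zeta(R)|\le CM^{-1/2}$, and $V_k\ge c\rho^k$ for $0\le k\le N$.
\end{itemize}
Moreover $\E X_k\le\rho^k$, and takeoff has probability at least $\zeta(\rho)-o(1)$ as $M\to\infty$, uniformly in $h$.
\end{lemma}
\begin{proof}
By \eqref{factor}, $(g*X)_k-\rho(g*X)_{k-1}=X_k-\lambda_k$. For $k\ge1$ this has nonpositive conditional mean. So $q^k(g*X)_k$ is a nonnegative supermartingale that starts at $1$ and dominates $q^kX_k$. This gives $\E X_k\le\rho^k$ and the first claim in (a).

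Give the $M$ users independent exponential thresholds of mean $M$, and let $K(x)$ count those that are at most $x$. The recursion $V_k=1+K(\Lambda_k)$, $k\ge0$, reproduces \eqref{model}. The process $(M-K(x))e^{x/M}$ is a martingale in $x$ with variance $M(e^{x/M}-1)$. By Doob's inequality, $D(y)=\sup_{x\le y}|K(x)-f(x)|$ satisfies $\E D(y)^2\le Cy$ for $y\le 4RM$. Since $|e_k|\le1+D(C\rho^k)$, Markov's inequality completes (a). A union bound over dyadic $y$ also gives, w.h.p.,
\begin{equation}\label{dy}
D(y)\le C\min\{y^{2/3},M^{1/2}\}\qquad\text{for }1\le y\le R(M+1).
\end{equation}

Almost surely $Z=1+K(RZ)$. The function $1-e^{-Rx}-x$ vanishes at $0$ and at $\zeta(R)$, and its second derivative is at most $-c$ on $[0,2]$. Hence
\[
cZ\,|Z/M-\zeta(R)|\le|f(RZ)-Z|\le C\min\{Z^{2/3},M^{1/2}\}.
\]
This proves (b) and the first claim in (c).

Let $y=g*V$, so that $V_k\le y_k\le CV_k$ and $\Lambda_k\le Ry_{k-1}$. We have $y_k-\rho y_{k-1}=e_k-(\Lambda_k-f(\Lambda_k))$. By (a) and \eqref{dy},
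\[
y_k\ge\rho y_{k-1}\big(1-Cy_{k-1}^{-1/3}-C\rho^k/M\big).
\]
Suppose that $V_{k_0}\ge A$ for a large constant $A$. From then until age $N$, the sequence $y$ grows by a factor of at least $\sqrt\rho$ per period. The subtracted terms therefore sum to at most $1/2$, and $y_k\ge A\rho^{k-k_0}/2$. The first $A$ viewers produce an exposure with lag above $J$ with probability at most $AB\tau_J$, which is small for a large constant $J$. If they produce none and $Z\ge A$, then $V_{AJ}\ge A$. So w.h.p. on takeoff we may take $k_0=AJ$, which proves (c).

Finally, $Z\le C$ implies $1+K(\rho i)\le i$ for some integer $i\le C$. As $M\to\infty$, $K$ converges on bounded intervals to a unit Poisson process. In the limit, this event has probability at most $1-\zeta(\rho)$, the extinction probability of a Poisson$(\rho)$ branching process.
\end{proof}

\begin{lemma}\label{lphi}
There is a random variable $W\ge0$ with mean $1$ such that $\phi(u)=1-\E e^{-uW}$ satisfies
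\[
\phi(u)=1-\exp\Big(-\sum_jh_j\phi(q^ju)\Big),\qquad |\phi^{(m)}(u)|\le C^mm!\qquad(u\ge0,\ m\ge1).
\]
Its Taylor coefficients $\phi_m$ at $0$ obey $1/m!\le|\phi_m|\le C^m$ and $|\phi_l/\phi_m|\le(Cm)^{l-m}$ for $l>m\ge1$.
\end{lemma}
\begin{proof}
Consider the branching process in which each individual has Poisson$(h_j)$ children at lag $j$. Let $W_i$ be the sum of $q^{\text{birth time}}$ over generation $i$. This is a martingale of mean $1$, and $F_i(u)=\E e^{uW_i}-1$ satisfies $F_{i+1}(u)=\exp(\sum_jh_jF_i(q^ju))-1$.

Let $A=4/(1-q)$. By induction, $F_i(u)\le u+Au^2$ on $[0,1/A]$, because there $e^{u+qAu^2}-1\le u+qAu^2+4u^2$. So $W_i$ converges in $L^2$ to a limit $W$ whose moments satisfy $1\le\mu_m\le C^mm!$. Passing to the limit in the recursion at $-u$ gives the functional equation. Also $|\phi^{(m)}|\le\mu_m$ and $|\phi_m|=\mu_m/m!$.

For $l\ge2m$ we have $|\phi_l/\phi_m|\le C^lm!\le(C^2m)^{l-m}$. For $m<l<2m$, log-convexity of moments gives $\mu_l/\mu_m\le\mu_{2m}^{(l-m)/m}\le(2Cm)^{2(l-m)}$, while $l!/m!\ge m^{l-m}$.
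\end{proof}

\begin{lemma}\label{ls}
W.h.p., if the video takes off, there is $w\in[c,C]$ such that the sequence $U_k=M\phi(w\rho^k/M)$, $k\in\mathbb Z$, satisfies $\|V-U\|_n\le C\sqrt n$. In particular $X_k\asymp\rho^k$ for $\sqrt n\le k\le n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lphi}, $U=f(h*U)$, and $w\rho^k(1-Cw/T)\le U_k\le w\rho^k$ for $k\le n$. By Lemma~\ref{ld}, $(g*V)_n\asymp\rho^n$. By continuity, some $w\in[c,C]$ therefore gives $(g*U)_n=(g*V)_n$.

Put $\Delta=V-U$, $y=g*\Delta$ and $v=\Delta-h*\Delta$. All three are $O(\rho^k)$ as $k\to-\infty$, so their norms are finite. Since $|f'(x)-1|\le x/M$, we have $|v_k|\le|e_k|+(C/T)|(h*\Delta)_k|$ for $k\le n$. By \eqref{factor}, $y_k-\rho y_{k-1}=v_k$. As $y_n=0$, we can solve backwards:
\[
q^{k/2}y_k=-\sum_{i=1}^{n-k}q^{i/2}\,q^{(k+i)/2}v_{k+i}.
\]
Thus $\|y\|_n\le C\|v\|_n$. Now $\Delta=\tilde g*y$ and \eqref{young} give $\|\Delta\|_n\le C\|e\|_n+(C/T)\|\Delta\|_n$, and the last term is absorbed for large $T$. The final claim follows from $|\Delta_k|\le C\sqrt n\rho^{k/2}$ and the bounds on $U_k$.
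\end{proof}

\subsection{Filters}
Call $a=(a_1,\dots,a_L)$ an \emph{$L$-filter} if
\[
\sum_ia_i=1\quad\text{and}\quad|a_i|\le3\pi_q^{-2}q^{(L-i)^2/2},\qquad\text{where }\pi_q=\prod_{j\ge1}(1-q^j).
\]
A filter is concentrated near lag $L$. By \eqref{young}, on the event of Lemma~\ref{ls} every $L$-filter satisfies
\begin{equation}\label{fl}
\|a*V\|_n\le Cq^{L/2}\sqrt n+\|a*U\|_n .
\end{equation}

\begin{lemma}\label{lf}
\begin{itemize}
\item[(a)] For $L\ge2$, the coefficients $a^\circ$ of $z\prod_{m=1}^{L-1}\frac{z-q^m}{1-q^m}$ form an $L$-filter. It satisfies $\sum_ia_i^\circ q^i=0$ and $|\sum_ia^\circ_i\phi(q^iu)|\le(Cu)^Lq^{L^2/2}$ for $u\ge0$.
\item[(b)] Let $\Omega(x)=\prod_{j=1}^L(x-\omega_j)$ with $0\le\omega_j\le q^j$, and let $0<u\le c/L$. There are an $L$-filter $a$ and real numbers $a_0,\kappa$ such that, for $|x|\le1$,
\[
a_0+\sum_{i=1}^La_i\phi(uq^ix)=\kappa\,\Omega(x)Q(x).
\]
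Here $Q$ is a power series with $|Q(x)-1|\le1/2$, and $|\kappa|\asymp|\phi_L|u^Lq^{L(L+1)/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The $i$th elementary symmetric function of $q,q^2,\dots$ is at most $q^{i(i+1)/2}/\pi_q$, so $a^\circ$ is a filter. It annihilates the Taylor terms of degrees $1,\dots,L-1$. The remainders contribute at most $(Cu)^L\sum_i|a_i^\circ|q^{iL}$, and $(L-i)^2/2+iL=(L^2+i^2)/2$.

(b) We follow the contraction proof of the Weierstrass preparation theorem. Let $\|\cdot\|$ be the sum of the absolute coefficients of a Laurent series. Both $\Omega$ and $1/\Omega=x^{-L}\prod_j(1-\omega_j/x)^{-1}$ have norm at most $1/\pi_q$. Any power series $F$ of finite norm can thus be written as $\Omega\operatorname{quo}F+\operatorname{rem}F$, where $\operatorname{quo}F$ collects the nonnegative powers of $F/\Omega$. The remainder has degree below $L$, and both maps are linear with norm at most $C$.

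Let $\Omega_0(y)=\prod_{j=1}^L(y-q^j)$. Given a real polynomial $p=\sum_{m=0}^Lp_mx^m$, set $t_m=p_m/(\phi_mu^m)$ for $1\le m\le L$. Let $P$ be the polynomial part of $\Omega_0(y)\sum_{m=1}^Lt_my^{-m}$. Define $a$ by the partial fractions
\begin{equation}\label{pf}
\frac{P(y)}{\Omega_0(y)}=\sum_{i=1}^L\frac{a_iq^i}{y-q^i}.
\end{equation}
In the expansion at infinity, the coefficient of $y^{-l}$ is $\sum_ia_iq^{il}$. For $l\le L$ it equals $t_l$, and we call it $t_l$ for $l>L$ too. The norm bounds give $|t_l|\le C\sum_{m\le L}|t_m|$. Consequently
\[
p_0+\sum_ia_i\phi(uq^ix)=p+\Theta p,\qquad\text{where }\Theta p=\sum_{l>L}\phi_lu^lt_lx^l .
\]
The map $\Theta$ is linear, and Lemma~\ref{lphi} gives
\[
\|\Theta p\|\le C\sum_{m=1}^L|p_m|\sum_{l>L}(CLu)^{l-m}\le CLu\|p\|.
\]
When $Lu$ is small, the equation $p=\Omega-\operatorname{rem}\Theta p$ therefore has a solution. It is monic of degree $L$ and has $\|p\|\le C$. For this solution, $p+\Theta p=\Omega Q$ with $Q=1+\operatorname{quo}\Theta p$, and $\|Q-1\|\le1/2$.

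It remains to normalize $a$. We have $t_L=1/(\phi_Lu^L)$, and Lemma~\ref{lphi} gives $\sum_{m<L}|t_m|\le CLu|t_L|$. Hence $\|P-t_L\|\le|t_L|/2$. From \eqref{pf},
\[
\sum_ia_i=-\frac{P(0)}{\Omega_0(0)},\qquad a_i=\frac{P(q^i)}{q^i\Omega_0'(q^i)}.
\]
Here $|\Omega_0(0)|=q^{L(L+1)/2}$ and $|q^i\Omega_0'(q^i)|\ge\pi_q^2\,q^{L(L+1)/2}\rho^{(L-i)(L-i+1)/2}$. Multiplying $a$ and $p_0$ by $\kappa=1/\sum_ia_i$ finishes the proof.
\end{proof}

\subsection{Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{ta}(a)]
The binomial law in \eqref{model} is within total variation distance $CV_{k-1}^2/M$ of Poisson$(\lambda_k)$. While $V_k\le C\rho^k$, these distances sum over $k\le2n'$ to at most $C\rho^{2n/3}/M=o(1)$. By coupling, we may assume that $X_k$ is conditionally Poisson$(\lambda_k)$ for all $k\ge1$.

Put $\xi_k=q^{k/2}(X_k-\lambda_k)$, $\psi_j=q^{j/2}g_j$ and $\tilde\psi_j=q^{j/2}\tilde g_j$. By \eqref{factor}, $\psi*d=\xi$ and $d=\tilde\psi*\xi$. We have $\xi_0=1$, and the later $\xi_k$ are martingale differences with conditional variance $q^k\lambda_k$. Thus $\E\xi_k^2\le1$ and $\E d_k^2\le C$.

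Since $q^kX_k=\sum_{i\le k}q^{i/2}d_i$, both $q^kX_k$ and $q^k\lambda_k$ are within $Cq^{k/2}$ of a limit $w_\infty$ in $L^2$. It follows that $\E\xi_k^4=q^{2k}\E(3\lambda_k^2+\lambda_k)\le C$ for $k\ge1$. It also follows that $q^kV_k$ is within $Cq^{k/2}$ of $w_\infty/(1-q)$ in $L^2$. Lemma~\ref{ld}(c) at $k=2n'$ now shows that $w_\infty\ge c$ w.h.p. on takeoff.

Write $\langle\cdot\rangle$ for the average over $n'<k\le2n'$. Let $\mathbf d_k=(d_{k-1},\dots,d_{k-J})^\top$ and $\hat\Gamma=\langle\mathbf d_k\mathbf d_k^\top\rangle$. Define the symmetric matrix $\Gamma$ by $x^\top\Gamma x=|x*\tilde\psi|^2$, where $|\cdot|$ is the Euclidean norm. Its eigenvalues lie in $[c,C]$, because $\psi$ and $\tilde\psi$ are mutually inverse and have bounded absolute sums.

For $1\le l,l'\le n'$, the quantity $\langle\xi_{k-l}\xi_{k-l'}\rangle-w_\infty\mathbf 1_{l=l'}$ has $L^2$ norm at most $Cn^{-1/2}$. Indeed, once $q^{k-l}\lambda_{k-l}$ is subtracted in the case $l=l'$, the summands are martingale differences with bounded second moments. When an entry of $\hat\Gamma$ is expanded through $d=\tilde\psi*\xi$, the terms with $\max\{l,l'\}>n'$ have total weight at most $Cq^{(n'-J)/2}$. So w.h.p. $\hat\Gamma-w_\infty\Gamma$ has operator norm at most $CJn^{-1/2}$.

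Let $\mathbf z=\langle\mathbf d_k\xi_k\rangle$ and $\epsilon_k=\sum_{j>J}\psi_jd_{k-j}$. The normal equations give
\[
\hat\psi-(\psi_1,\dots,\psi_J)^\top=\hat\Gamma^{-1}\langle\mathbf d_k\epsilon_k\rangle-\hat\Gamma^{-1}\mathbf z .
\]
We need the inner product of this vector with $\mathbf v=(\rho^{j/2})_{j=1}^J$, where $|\mathbf v|\le C\rho^{J/2}$. The first term has length at most $C\langle\epsilon_k^2\rangle^{1/2}$, which w.h.p. is at most $Cq^{J/2}\tau_J$. It contributes at most $C\tau_J$.

For the second term, Burkholder's inequality bounds the $L^4$ norm of $x^\top\mathbf d_k$ by $C|x|$ for any fixed $x$. Hence $\E(x^\top\mathbf z)^2\le C|x|^2/n$. Apply this to $x=\Gamma^{-1}\mathbf v$ and to the coordinate vectors. W.h.p. on takeoff,
\[
|\mathbf v^\top\hat\Gamma^{-1}\mathbf z|\le w_\infty^{-1}|\mathbf v^\top\Gamma^{-1}\mathbf z|+C|\mathbf v|Jn^{-1/2}|\mathbf z|\le C|\mathbf v|\big(n^{-1/2}+J^{3/2}n^{-1}\big).
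\]
The claim follows from $R=1+(\rho-1)\sum_jg_j$ and $\sum_{j>J}g_j\le C\tau_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ta}(b)]
We have $Y_k=f^{-1}(V_k)$, so Lemma~\ref{ld} gives
\begin{equation}\label{Y}
\max_{k\le n}|Y_k-\Lambda_k|\le C\rho^{n/2}\le C\sqrt{V_n}.
\end{equation}
For every $\alpha$,
\[
\sum_k\alpha_kY_k-R=\sum_jh_j\Big(\sum_k\alpha_kV_{k-j}-1\Big)+\sum_k\alpha_k(Y_k-\Lambda_k).
\]
Hence $|\hat R_2-R|\le C\min\Psi$, and it suffices to exhibit one good $\alpha$.

Apply Lemma~\ref{lf}(b) with $\Omega=\Omega_0$ and $u=w\rho^{n+1}/M\asymp\rho^{-s}$. This is allowed because $Lu\le C/\sqrt T$. Set $\alpha_{n+1-i}=-a_i/(Ma_0)$ for $1\le i\le L$, and set the other weights to zero. Then
\[
1-\sum_k\alpha_kU_{k-j}=\frac{\Omega_0(q^j)Q(q^j)}{\Omega_0(0)Q(0)} .
\]
This vanishes for $j\le L$ and has modulus at most $3$ for $j>L$. Also $|a_0|\ge cu^Lq^{L(L+1)}/L!$, so $\sum_k|\alpha_k|\le(CL)^L\rho^{L(L+s)}/M$. Lemma~\ref{ls} gives $\Psi(\alpha)\le3\tau_L+C\sqrt n\rho^{n/2}\sum_k|\alpha_k|$. Since $M\ge\rho^n$, the claim follows.
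\end{proof}

\begin{proof}[Proof of Theorem~\ref{ta}(c)]
Given $X_1,\dots,X_n$, the sampled lags are independent with law $h_jX_{n-j}/\lambda_n$. By Lemma~\ref{ls} we may assume that $X_{n-j}\asymp\rho^{n-j}$ for $0\le j\le J$. Then $m'\ge cm$ and $\lambda_n\asymp\rho^n$. If the factor $Y_n-Y_{n-1}$ is replaced by $\lambda_n$, the estimate has conditional mean $\sum_{j\le J}h_j$ and conditional variance at most
\[
\frac{\lambda_n}{m'}\sum_{j\le J}\frac{h_j}{X_{n-j}}\le\frac{CA_J}{m}.
\]
By \eqref{Y}, the replacement causes a relative error of at most $C\rho^{-n/2}\le Cm^{-1/2}$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Upper bounds in Theorems~\ref{tv}--\ref{tp}]
By Lemma~\ref{ld}, w.h.p. the test $V_n>n$ detects takeoff correctly. The forecast is then off by at most $C/M$ without takeoff, and by at most $C|\hat R-R|+CM^{-1/2}$ with it. The term $M^{-1/2}\le\rho^{-n/2}$ is dominated by each claimed bound.

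For $\hat R_1$, take $J=\lceil(\log_\rho n)/(2\beta+1)\rceil$ in the exponential case and $J=\lceil\frac12\log_\rho n\rceil$ in the power-law case. The errors are at most $Cn^{-\beta/(2\beta+1)}$ and $C(\log n)^{-\gamma}$.

For $\hat R_2$, take $L=\lfloor\ell-C_1\ell^2(\log n)/n\rfloor$ with a large constant $C_1$. Since $\ell\le\sqrt{n/2}$, we have $L\ge\lfloor\ell/2\rfloor$ for large $n$. If $L=0$, then $\ell<2$ and the trivial bound $\ev\le2$ suffices. Otherwise \eqref{ell} gives
\[
L(L+s)-n/2\le-\tfrac12C_1\ell\log n .
\]
As $\tau_L\ge c^L$, the bound of Theorem~\ref{ta}(b) is then at most $C\tau_L$. This is at most $Cn^{C\ell^2/n}\theta^\ell$ in the exponential case and $C(1+\ell)^{-\gamma}$ in the power-law case. The view-based forecaster uses whichever of $\hat R_1$ and $\hat R_2$ has the smaller bound. For $n\ge N$, use $\ev(n)\le\ev(N)$ and $\ell(N)=\sqrt{T/2}+O(\log T)$.

For $\hat R_3$, take $J=\lceil(\log_\rho m)/(1+\beta)\rceil$ in the exponential case, which gives $Cr(m)$. In the power-law case take $m=\lfloor\rho^n\rfloor$ and $J=\lceil n/2\rceil$, which gives $Cn^{-\gamma}$.
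\end{proof}

\subsection{Lower Bounds}
Near saturation, the direction in which $h$ is hardest to resolve depends on the random number $w$ of Lemma~\ref{ls}. We therefore need a version of Le Cam's two-point argument in which the perturbation may depend on the data.

\begin{lemma}\label{lt}
Let $C\le n\le N$. Let $O$ be an observation that includes $V_n$ and has mass function $p_h$. Let $\delta=\delta(O)$ satisfy $\sum_j\delta_j\ge\Delta>0$. Consider two cases:
\begin{itemize}
\item[(i)] $h=h^\circ$, $\delta$ is deterministic, and $h^\circ+\delta\in\mathcal H$;
\item[(ii)] $h$ is uniform on a finite-dimensional parallelepiped $\mathcal B\subset\mathcal H$.
\end{itemize}
Let $\mathcal G$ be the event that $V_n>n$, that $p_{h+\delta}(O)\ge p_h(O)/2$, and in case (ii) that $h+\delta\in\mathcal B$. If $\mathbb P(\mathcal G)\ge0.9\,\zeta(\rho)$, then every forecast based on $O$ has error at least $c\Delta-CM^{-1/2}$.
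\end{lemma}
\begin{proof}
Let $F$ have error at most $\varepsilon$, and adjoin its random seed to $O$. Let $\mathcal E$ be the set of pairs $(h,O)$ with $V_n>n$ and $|F-\zeta(\sum_jh_j)|>\varepsilon+CM^{-1/2}$. By Lemma~\ref{ld}, we can choose $C$ so that $\mathcal E$ has probability at most $0.26\,\zeta(\rho)$ under every $h$.

Suppose that $\varepsilon+CM^{-1/2}<c\Delta$ with $c$ small. Since $\zeta'$ is bounded below, for each $(h,O)\in\mathcal G$ one of $(h,O)$ and $(h+\delta(O),O)$ lies in $\mathcal E$. In case (i) this gives $\mathbb P(\mathcal G)\le\mathbb P_{h^\circ}(\mathcal E)+2\mathbb P_{h^\circ+\delta}(\mathcal E)$. In case (ii), for fixed $O$ the map $h\mapsto h+\delta(O)$ is a translation and preserves volume, so $\mathbb P(\mathcal G)\le3\mathbb P(\mathcal E)$. Either way $\mathbb P(\mathcal G)\le0.78\,\zeta(\rho)$, a contradiction.
\end{proof}

The argument needs only the average failure probability under a prior, with weights $1/3$ and $2/3$ in case (i). This justifies the claim about training in Section IV.

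\begin{lemma}\label{ll}
Let $O=(X_1,\dots,X_{\bar n})$, let all $h_j$ be positive, and let $|\delta_j|\le h_j/2$. Put $\nu=\delta*X$ and $I=\sum_{k=1}^{\bar n}\nu_k^2/\lambda_k$. If $\delta$ is deterministic, then for $\iota>0$,
\[
\mathbb P_h\big(I\le\iota,\ p_{h+\delta}(O)<p_h(O)/2\big)\le C\iota .
\]
If $\delta$ depends on $O$, the same bound holds with $I\le\iota/\bar n$ in place of $I\le\iota$.
\end{lemma}
\begin{proof}
Regard the log-likelihood of step $k$ in \eqref{model} as a function of $\lambda$. Its derivative $\sigma_k$ at $\lambda_k$ has conditional mean zero, and conditional variance at most $1/(M(e^{\lambda_k/M}-1))\le1/\lambda_k$. Its second derivative is $-X_k/(2M\sinh(\lambda/2M))^2\ge-X_k/\lambda^2$. Since $|\nu_k|\le\lambda_k/2$,
\[
\ln\frac{p_{h+\delta}(O)}{p_h(O)}\ge\sum_k\nu_k\sigma_k-2\sum_k\frac{X_k\nu_k^2}{\lambda_k^2}.
\]
For deterministic $\delta$, the numbers $\nu_k$ and $\lambda_k$ are predictable. Stop just before the running sum of $\nu_k^2/\lambda_k$ exceeds $\iota$. The first stopped sum has second moment at most $\iota$, and the second has mean at most $\iota$.

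For general $\delta$, the two sums are bounded in modulus by $(I\sum_k\lambda_k\sigma_k^2)^{1/2}$ and $I\sum_kX_k/\lambda_k$. Both $\sum_k\lambda_k\sigma_k^2$ and $\sum_kX_k/\lambda_k$ have mean at most $\bar n$. Markov's inequality finishes both cases.
\end{proof}

In the remaining proofs, $c_0$ is a small constant chosen after all the others. We always take $n\le N$. At age $n$, the term $CM^{-1/2}\le C\rho^{-n/2}T^{-1/2}$ of Lemma~\ref{lt} is negligible against each claimed bound.

\begin{proof}[View-based lower bounds in Theorems~\ref{tv} and~\ref{tp}]
All profiles used here satisfy $h\ge h^\circ/2$. We work on the event that the video takes off and the conclusions of Lemmas~\ref{ld} and~\ref{ls} hold. Its probability can be made at least $0.95\,\zeta(\rho)$. On this event, for a large constant $J$,
\[
\lambda_k\ge h_J(V_{k-1}-V_{k-1-J})\ge c\rho^k\qquad(1\le k\le n).
\]
So with $\bar n=n$ we have $I\le C\|\delta*X\|_n^2\le C\|\delta*V\|_n^2$. Also, \eqref{fl}, Lemma~\ref{lf}(a) and $M=\rho^{n+s}$ give
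\begin{equation}\label{fixed}
\|a^\circ*V\|_n\le Cq^{L/2}\sqrt n+C\rho^{\,n/2-s(L-1)-L^2/4},
\end{equation}
where a factor $q^{L^2/4}$ has absorbed $C^L$.

\emph{Power-law envelope.} Let $L=\lceil2\ell+2+\log_\rho n\rceil$. By \eqref{ell}, the right side of \eqref{fixed} is at most $C$. Define the tent
\[
\chi^L_j=L^{-2-\gamma}\max\{0,L-|j-2L|\},
\]
and let $\delta=c_0\,\chi^L*a^\circ$. Then $\delta$ is supported in $[L,4L]$, and
\[
\sum_j\delta_jq^j=0,\qquad|\delta_j|\le Cc_0L^{-1-\gamma},\qquad|\delta_{j+1}-\delta_j|\le Cc_0L^{-2-\gamma}.
\]
Hence $h^\circ+\delta\in\mathcal H$. Moreover $\sum_j\delta_j=c_0L^{-\gamma}$, and $I\le Cc_0^2$ by \eqref{young}. Lemmas~\ref{ll} and~\ref{lt}(i) give $\ev(n)\ge cL^{-\gamma}$.

\emph{Exponential envelope, $\ell\le n^{1/4}$.} For large $n$, \eqref{ell} gives $s\ge\ell^2$, and so $s(\ell+1)\ge n/2$. Let
\[
L=\big\lceil\max\{\ell+2,\ (\log_\rho n)/(2\beta+1)\}\big\rceil,\qquad\delta=c_0\theta^La^\circ .
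\]
Then $\sum_j\delta_jq^j=0$ and $|\delta_j|\le Cc_0\theta^j$, so $h^\circ+\delta\in\mathcal H$. Since $\theta^Lq^{L/2}\sqrt n\le1$, \eqref{fixed} gives $I\le Cc_0^2$. The same two lemmas give $\ev(n)\ge c\theta^L$, as required.

\emph{Exponential envelope, $\ell>n^{1/4}$.} We prove that for every integer $t\ge0$,
\begin{equation}\label{late}
\ev(n+t)\ge c\,\theta^{\ell+t}-CM^{-1/2}.
\end{equation}
The case $t=0$ completes the first part of Theorem~\ref{tv}. The case $n=N$ gives the second part, since $\ell(N)=\sqrt{T/2}+O(\log T)$.

Let $L=\lceil\ell+C_2\rceil$ with a large constant $C_2$. Among the $L$-filters with $\sum_ia_iq^i=0$, let $\hat a$ minimize $\|a*V\|_n$. This set is compact and contains $a^\circ$, and $\hat a$ depends only on the counts.

To bound the minimum, apply Lemma~\ref{lf}(b) with $u=w\rho^{n+1}/M$ and $\Omega(x)=x^2\prod_{j=1}^{L-2}(x-q^j)$. Again $Lu\le C/\sqrt T$. The double root at zero forces $a_0=0$ and $\sum_ia_iq^i=0$, so the resulting filter is a competitor. For $j\ge1$,
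\[
(a*U)_{n+1-j}=M\kappa\,\Omega(q^j)Q(q^j),\qquad|\Omega(q^j)|\le q^{2j}q^{(L-1)(L-2)/2}.
\]
Therefore
\[
\|a*U\|_n\le C^L\rho^{\,n/2-s(L-1)-L^2}\le C^L\rho^{-C_2L}\le1,
\]
where the middle step uses \eqref{ell} and $L^2-\ell^2\ge C_2L$. As $L>n^{1/4}$, \eqref{fl} gives $\|\hat a*V\|_n\le2$ for large $n$.

Let $\mathcal B$ consist of the profiles with $|h_j-h_j^\circ|\le c_1\theta^j$ for $2\le j\le L+t$ and $h_j=h_j^\circ$ for larger $j$, where $h_1$ is fixed by $\sum_jh_jq^j=1$. For a small constant $c_1$, these profiles lie in $\mathcal H$ and satisfy $h\ge h^\circ/2$. Delay the filter by $t$ periods, setting
\[
\delta_j=c_0\theta^{L+t}\,\hat a_{j-t}\quad(t<j\le L+t),\qquad\delta_j=0\ \text{ otherwise}.
\]
This shift preserves $\sum_jh_jq^j=1$. Whatever the data, $|\delta_j|\le Cc_0\theta^jq^{(L+t-j)^2/2}$. Summing over the coordinates, a uniform $h\in\mathcal B$ has $h+\delta\notin\mathcal B$ with probability at most $Cc_0/c_1$.

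On $\mathcal B$ we have $h_{j+t}\ge c\theta^th_j$. Hence $\lambda_k\ge c\theta^t\lambda_{k-t}\ge c\theta^t\rho^{k-t}$ for $t<k\le n+t$, while $\nu_k=0$ for $k\le t$. With $\bar n=n+t$ this gives
\[
I\le C\theta^{2L+t}\|\hat a*V\|_n^2\le C\theta^{2L+t}.
\]
So $\bar nI\to0$ as $n\to\infty$, uniformly in $t$. The data-dependent case of Lemma~\ref{ll} and Lemma~\ref{lt}(ii), with $\Delta=c_0\theta^{L+t}$, now prove \eqref{late}.
\end{proof}

\begin{proof}[Context-aware lower bounds in Theorems~\ref{tc} and~\ref{tp}]
Let $O$ reveal every exposure and referral up to age $n$. The divergence of Poisson$(x+y)$ from Poisson$(x)$ is at most $y^2/x$. If $h^\circ+\delta\in\mathcal H$, the chain rule and $\E X_k\le\rho^k$ therefore give
\begin{equation}\label{kl}
\mathrm{KL}(p_{h^\circ+\delta}\,\|\,p_{h^\circ})\le C\rho^n\sum_jq^j\delta_j^2/b_j .
\end{equation}
When this is small, Pinsker's inequality shows that $p_{h^\circ+\delta}(O)<p_{h^\circ}(O)/2$ has small probability under $h^\circ$, and Lemma~\ref{lt}(i) applies. We specify $\delta_j$ for $j\ge2$ and put $\delta_1=-\sum_{j\ge2}q^{j-1}\delta_j$. Then $\sum_j\delta_jq^j=0$. As the specified values are nonnegative, also $\sum_j\delta_j\ge(1-q)\sum_{j\ge2}\delta_j$.

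In the exponential case let $J=\lfloor n/(1+\beta)\rfloor$. Set $\delta_j=c_0(\theta\rho)^j/\sqrt{A_J\rho^n}$ for $2\le j\le J$, and $\delta_j=0$ for $j>J$. Since $A_J\ge(\theta\rho)^J$, we have $|\delta_j|\le Cc_0\theta^j$ for all $j$, so $h^\circ+\delta\in\mathcal H$. The right side of \eqref{kl} is at most $Cc_0^2$, and
\[
\sum_j\delta_j\ge c\,c_0\sqrt{A_J/\rho^n}\asymp r(\rho^n).
\]

In the power-law case let $\delta_j=c_0\chi^n_j$ for $j\ge2$. As before, $h^\circ+\delta\in\mathcal H$. The right side of \eqref{kl} tends to zero, and $\sum_j\delta_j\ge(1-q)c_0n^{-\gamma}$.
\end{proof}

\end{document}
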